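# SHARP THRESHOLDS FOR COMPRESSIVE SPECTRAL ESTIMATION OF GAUSSIAN PROCESSES WITH UNKNOWN COMPACT CORRELATION SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when one infinitely long realization of a nonstationary Gaussian process reveals its Wigner-Ville spectrum (WVS) exactly, and how many linear measurements are needed. The process is circularly symmetric and has a bounded covariance operator. Its expected ambiguity function is supported on an unknown compact set that can be covered by $O(n_j)$ discs of radius $2^{-j}$, where $n_j\le n_{j+1}\le 4n_j$. Almost sure recovery over this class is possible if and only if $\sum_j 4^j/n_j^2=\infty$. Thus one estimator handles all supports consisting of finitely many curves of finite length, whereas none handles all supports of a given dimension above one. For $n_j=2^{jd}$ with $0<d\le1$, the number of nonadaptive linear measurements needed within time-frequency radius $L$ has critical growth exponent $2d/(2-d)$. The exponent is $d$ if the support is known, and Nyquist sampling has exponent $2$. The estimators use Gabor coefficients, while the converses hold for all nonadaptive linear measurements.

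*Index Terms*— Nonstationary spectral estimation, Wigner-Ville spectrum, Gabor expansion, compressed sensing, blind recovery, phase transition

## 1. INTRODUCTION

Estimating a time-dependent spectrum from one realization requires a restriction on the time-frequency (TF) correlations of the process. Jung, Tauböck, and Hlawatsch [1, 2] assume that these correlations are confined to a known small rectangle, and they use TF sparsity to compress the data. Without compression, their approximate mean square error is proportional to the area of the rectangle. This suggests that thinner supports permit exact recovery from very few measurements. Here we find how thin the support must be, how few measurements suffice, and what it costs not to know the support. We do not assume TF sparsity.

Let $X$ be a zero-mean, circularly symmetric Gaussian process with bounded covariance operator $R$ on $L^2(\mathbb R)$. Its inner products with test functions satisfy $\mathrm E\{X(\phi)X(\psi)^*\}=\langle R\psi,\phi\rangle$. For $z=(\tau,\nu)$ and $\lambda=(t,f)$, put

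$$U_z\phi(s)=e^{2\pi i\nu(s-\tau/2)}\phi(s-\tau),\qquad [z,\lambda]=\nu t-\tau f .$$

The expected ambiguity function (EAF) $\bar A_R$ and the WVS $\overline W_R$ are the tempered distributions defined by

$$R=\int \bar A_R(z)\,U_z\,dz,\qquad \overline W_R(\lambda)=\int\bar A_R(z)\,e^{2\pi i[z,\lambda]}dz .$$

Each of them determines $R$; see [11] for the TF calculus used below. We assume that the *correlation support* $\mathcal S_R=\operatorname{supp}\bar A_R$ is compact, so that the WVS is a bounded smooth function. A nonzero process whose support has zero area necessarily has infinite mean energy, just like a stationary process.

Let $N_j(\mathcal S)$ be the least number of closed discs of radius $2^{-j}$ that cover $\mathcal S$. For a positive sequence with $n_j\le n_{j+1}\le4n_j$, define

$$\mathcal C(n)=\{R:\ \mathcal S_R\text{ is compact and }N_j(\mathcal S_R)=O(n_j)\}.$$

We write $\mathcal C_d$ when $n_j=2^{jd}$. Neither $\|R\|$, nor the diameter of $\mathcal S_R$, nor the constant in $O(\cdot)$ is known to the estimator.

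A *measurement system* is a sequence $\phi_i\in L^2(\mathbb R)$. It may be random, but it is independent of $X$. Let $P$ be the orthogonal projection onto its closed span, and let $g_\lambda=U_\lambda g$ with $g(s)=2^{1/4}e^{-\pi s^2}$. We count the measurements within TF radius $L$ by

$$M(L)=\int_{|\lambda|\le L}\|Pg_\lambda\|^2\,d\lambda. \tag{1}$$

Every measured dimension contributes total mass one to the integrand, and full observation ($P=I$) gives $M(L)=\pi L^2$. The system has *growth* $\beta$ if $M(L)=O(L^\beta)$ almost surely (a.s.). A class is *recoverable* if some measurable function of the system and the values $X(\phi_i)$ equals $R$ a.s., for every $R$ in the class.

**Theorem 1 (full observation).** *The class $\mathcal C(n)$ is recoverable if and only if*

$$\sum_{j\ge0}\frac{4^j}{n_j^2}=\infty. \tag{2}$$

In particular, $\mathcal C_1$ is recoverable. It contains every bounded covariance whose EAF is supported on finitely many curves of finite length. Examples are stationary processes with finite correlation length, their chirp-modulated versions, and sums of independent such processes. The classes $\mathcal C_d$ with $d>1$ are not recoverable. For $n_j\asymp2^jj^\alpha$, recovery is possible exactly when $\alpha\le1/2$.

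**Theorem 2 (compressive observation).**

*(a) Unknown support. Let $0<d\le1$ and*

$$\beta_*=\frac{2d}{2-d}.$$

*If $\beta>\beta_*$, then $\mathcal C_d$ is recoverable with some system of growth $\beta$. If $\beta<\beta_*$, it is recoverable with no such system.*

*(b) Known support. Let $0<d<2$. If $\beta>d$, there is one system of growth $\beta$ with which $\{R:\mathcal S_R\subseteq\mathcal S\}$ is recoverable for every compact $\mathcal S$ satisfying $N_j(\mathcal S)=O(2^{jd})$. Here the estimator may depend on $\mathcal S$. If $\beta<d$, there is such an $\mathcal S$ for which no system of growth $\beta$ suffices, even one designed for $\mathcal S$.*

The negative parts of Theorems 1 and 2(a) already hold for the task of distinguishing white noise from the rest of the class. They persist when $\frac12I\le R\le\frac32I$ and all supports lie in a prescribed neighborhood of the origin, so they apply to arbitrarily underspread processes. The positive parts yield strongly consistent estimators based on finitely many measurements (Section 3.4).

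**Earlier work.** For a known support, Kozek and Riedel [3] constructed unbiased WVS estimators whose variance is controlled by the support area. Thresholding and shrinkage for an unknown EAF support are studied in [4, 5]. Lii and Rosenblatt treat spectral mass on known lines [6] and on unknown lines parallel to the diagonal [7]. Limits for compressing a known linear covariance model appear in [8], and the cost of an unknown support in operator identification is studied in [9].

The closest work is that of Lev, Peled, and Peres [10], who observe the Fourier coefficients of a measure on the circle in additive white noise. They prove that zero Lebesgue measure is the recovery criterion for a known support. For an unknown support they find a transition at Hausdorff dimension $1/2$ and leave the critical case open. The half-dimension phenomenon is theirs, and we follow their strategy of proving converses by randomization and second moments. Their fourth-power criterion for detecting a signal with unknown signs is also a precursor of (2).

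Our problem differs in that the unknown is a covariance, so the estimation noise has unknown correlations. Also, the EAF need not be a measure. Working with covering numbers, we obtain the exact boundary (2). The compressive problem and the exponent $2d/(2-d)$ appear to be new.

Section 2 develops the noncompressive estimator, and Section 3 its compressive version. Section 4 proves the converses.

## 2. WVS RECOVERY BASED ON GABOR ANALYSIS

In Sections 2 and 3, constants implicit in $\lesssim$ may depend on $R$ and on other fixed objects, but not on the scale. The estimators never use these constants.

### 2.1. Products of Gabor Coefficients

With $e=1_{[0,1)}$, the functions $U_\mu e$, $\mu\in\mathbb Z^2$, form an orthonormal basis. Let $c_\mu=X(U_\mu e)$. Fix a lag $v\in\mathbb Z^2$ and define

$$y(\mu)=X(U_\mu e)\,X(U_\mu U_ve)^*=\pm c_\mu c_{\mu+v}^*,\qquad \sigma(\mu)=\mathrm E\{y(\mu)\}.$$

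As $\mu$ and $v$ vary, $\sigma(\mu)$ runs through all matrix entries of $R$, up to known signs. It therefore suffices to recover the bounded sequence $\sigma$ for each fixed $v$.

Write $\hat a(\xi)=\sum_\mu a(\mu)e^{-2\pi i\xi\cdot\mu}$ for $\xi\in\mathbb T^2$. For Schwartz functions,

$$\langle RU_\lambda\psi,U_\lambda\phi\rangle=\int\bar A_R(z)\,\langle U_z\psi,\phi\rangle\, e^{2\pi i[z,\lambda]}dz .$$

Approximating the windows in $L^2$ approximates the left side uniformly in $\lambda$. Hence

$$\operatorname{supp}\hat\sigma\subseteq\mathcal S_R'=\{(\nu,-\tau)\bmod\mathbb Z^2:(\tau,\nu)\in\mathcal S_R\}. \tag{3}$$

This reduction modulo $\mathbb Z^2$ does not increase covering numbers, so aliasing is harmless.

**Lemma 1.** *There are absolute constants $C,c>0$ such that, for $a\in\ell^1(\mathbb Z^2)$, $x>0$ and $u,u'\in\mathbb Z^2$,*

$$\Pr\Big\{\Big|\sum_\mu a(\mu)\big(y(\mu)-\sigma(\mu)\big)\Big|>x\|R\|\|a\|_2\Big\}\le Ce^{-cx}, \tag{4}$$

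$$\operatorname{Var}\Big\{\sum_\mu a(\mu)\,y(\mu-u)\,y(\mu-u')^*\Big\}\le C\|R\|^4\|a\|_2^2. \tag{5}$$

*Proof.* It suffices to treat finite sums. The sum in (4) is a centered quadratic form in $(c_\mu)$ whose matrix has Hilbert-Schmidt norm $\|a\|_2$. Thus (4) follows from the Hanson-Wright inequality [12].

For (5), use the Gaussian Poincaré inequality $\operatorname{Var}F\le C\|R\|\,\mathrm E|\nabla F|^2$ [13]. Each $c_\mu$ occurs in at most four terms, so $\mathrm E|\nabla F|^2\le C\|R\|^3\|a\|_2^2$. ∎

### 2.2. Definition of the Basic Estimator

**Smoothing.** Suppose we have sets $F_j\supseteq\operatorname{supp}\hat\sigma$, each a union of closed dyadic squares of side $2^{-j}$. Take the indicator of the $2^{1-j}$-neighborhood of $F_j$. Convolve it with a fixed smooth probability density, rescaled to have support radius $2^{-j}$, and call the result $\hat K_j$. This function equals one near $F_j$. Consequently,

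$$K_j*\sigma=\sigma,\qquad \|K_j\|_2^2\lesssim|F_j|,\qquad |K_j(\mu)|\le C_r(1+2^{-j}|\mu|)^{-r}\quad\text{for all }r. \tag{6}$$

By (4), $(K_j*y)(\mu)$ is unbiased for $\sigma(\mu)$ and has variance $O(|F_j|)$. It converges a.s. along any subsequence on which $|F_j|$ is summable.

This is the principle of [3]. It shows that a known compact support $\mathcal S=-\mathcal S\ni0$ of zero area permits recovery. Positive area does not, because $\int_{\mathcal S}U_z\,dz$ is then a nonzero self-adjoint Hilbert-Schmidt operator. Here we use the Feldman-Hájek theorem [13]: if $A$ is self-adjoint and Hilbert-Schmidt with $\|A\|<1$, the Gaussian laws with covariances $I$ and $I+A$ are equivalent.

**Finding the support.** For each dyadic square $q\subset\mathbb T^2$ of level at least two, fix a filter $\kappa_q$. Its transform is to be smooth, nonzero on $q$, and supported in the concentric square of three times the side length. Call $q$ *active* if

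$$\sigma_q=\kappa_q*\sigma\ne0 .$$

Let $F_j$ be the union of the active squares of level $j$. By (3),

$$\operatorname{supp}\hat\sigma\subseteq F_j,\qquad |F_j|\lesssim n_j4^{-j}. \tag{7}$$

There are countably many squares, so it remains to give an a.s. correct test for each. The recovered sets then agree a.s. with the deterministic sets $F_j$. Reusing the data in the smoothing step therefore causes no difficulty.

### 2.3. Design of the Support Test

Fix a real Schwartz function $w$ on $\mathbb R^2$ with $w\ge1$ on $[-1,1]^2$ and with Fourier transform supported in the unit disc.

**Lemma 2.** *Let $R\in\mathcal C(n)$, $\mu_0\in\mathbb R^2$, and $a(\mu)=\sigma_q(\mu)\,w(2^{-j}(\mu-\mu_0))$. Uniformly in $j$ and $\mu_0$,*

$$\|a\|_\infty^2\lesssim n_j4^{-j}\|a\|_2^2,\qquad \|a\|_2^2\lesssim n_j4^{-j}\|\hat a\|_\infty^2. \tag{8}$$

*Proof.* The function $\hat a$ is supported within distance $2^{-j}$ of $\mathcal S_R'$, hence on a set of area $O(n_j4^{-j})$. Apply the Cauchy-Schwarz inequality and Parseval's identity. ∎

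An active square thus carries energy of order at least $4^j/n_j$ at every large scale. For a curve this is only $2^j$, whereas the noise energy has order $4^j$ and depends on the unknown $R$. We must remove the resulting bias exactly.

**An unbiased energy estimate.** Assume for now that $\mathcal S_R\subseteq[-D,D]\times[-\frac14,\frac14]$ with $D$ known, and put $D'=D+|v_1|+1$. If $|\mu_1-\mu_1'|>D'$, the windows defining $y(\mu)$ and $y(\mu')$ are separated in time by more than $D$. The two variables are then independent.

Choose a smooth function on $\mathbb T$, compactly supported in $(\frac14,\frac34)$, whose Fourier coefficients of index $|k|\le2D'$ equal those of the constant $1$. This is possible because finitely many exponentials are linearly independent on an interval. Let $\hat h$ be one minus this function. Then $h$ decays rapidly and vanishes for $|k|\le2D'$. By (3),

$$\sigma(\mu)=\sum_kh(k)\,\sigma(\mu-(k,0)). \tag{9}$$

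Now expand

$$|\sigma_q(\mu)|^2=\sum_{u,u'}\kappa_q(u)\kappa_q(u')^*\,\sigma(\mu-u)\sigma(\mu-u')^* .$$

In every term with $|u_1-u_1'|\le D'$, substitute (9) for the last factor. This gives an expansion of the same form, with a known absolutely summable kernel $\Gamma(u,u')$ that vanishes whenever $|u_1-u_1'|\le D'$. By independence,

$$Z(\mu)=\sum_{u,u'}\Gamma(u,u')\,y(\mu-u)\,y(\mu-u')^*\quad\text{satisfies}\quad \mathrm E\{Z(\mu)\}=|\sigma_q(\mu)|^2. \tag{10}$$

**Combining the scales.** Define

$$\Sigma_J=\sum_{j\le J}\frac{4^j}{n_j^2},\qquad a_J(\mu)=\sum_{j\le J}\frac{w(2^{-j}\mu)^2}{n_j},\qquad T_J=\sum_\mu a_J(\mu)Z(\mu).$$

By (5) and Minkowski's inequality,

$$\operatorname{Var}T_J\lesssim\|a_J\|_2^2\lesssim\sum_{j,k\le J}\frac{4^{\min(j,k)}}{n_jn_k}=\sum_{j,k\le J}2^{-|j-k|}\frac{2^j}{n_j}\frac{2^k}{n_k}\le3\Sigma_J. \tag{11}$$

If $q$ is inactive, then $\mathrm E T_J=0$. If $q$ is active, choose a point where $\sigma_q\neq0$. The first inequality in (8), with $\mu_0=0$, then gives $\mathrm E T_J\ge c\Sigma_J-C$ for some $c>0$.

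Under (2), choose $J_r$ with $\Sigma_{J_r}\ge r^2$. Chebyshev's inequality and the Borel-Cantelli lemma show that $(T_{J_r}-\mathrm ET_{J_r})/\Sigma_{J_r}\to0$ a.s. Hence, a.s.,

$$q\text{ is active}\iff\limsup_r|T_{J_r}|/\Sigma_{J_r}>0 .$$

Condition (2) also forces $\liminf_j n_j4^{-j}=0$. So (6) and (7) recover $\sigma$.

**Removing the known rectangle.** For $B=1,2,\ldots$, a unitary time dilation maps the lag square $[-B,B]^2$ to $[-4B^2,4B^2]\times[-\frac14,\frac14]$ and preserves $\mathcal C(n)$. Run the above estimator on the dilated process and undo the dilation, assigning the value zero to any undefined limit. The output equals $R$ a.s. for all large $B$. Letting $B\to\infty$ proves the sufficiency part of Theorem 1. ∎

## 3. COMPRESSIVE WVS RECOVERY

The exponent $\beta_*$ has a simple interpretation. At radius $L$, the weakest active component has mean square about $L^{-d}$, so $M$ measurements capture energy $ML^{-d}$. If the support is known, this energy need only exceed one. If it is unknown and the measurements form a square patch, the energy is spread over about $M^{d/2}$ frequency cells. For one cell to stand out from the noise, we need $M^{1-d/2}\gg L^d$. The energy may be unevenly distributed over the TF plane, so the proof uses patches of all sizes.

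### 3.1. Choice of the Measurements

Full observation covers the cases $\beta\ge2$, so assume $\beta<2$. For Theorem 2(a), choose $b\in(\beta_*,\beta)$ and $\delta>0$ such that

$$b+3\delta<\beta,\qquad b(1-d/2)-d\ge7\delta. \tag{12}$$

For Theorem 2(b), choose $b\in(d,\beta)$ and replace the second condition by $b>d+2\delta$.

For every dyadic $L$ and every dyadic $1\le\ell\le L^{b/2}$, partition $\mathbb Z^2\cap[-L,L)^2$ into $\ell\times\ell$ squares. Select each square $Q$ independently with probability

$$\rho=L^{b-2}.$$

If $Q$ is selected, measure all $c_\mu$ within distance $2\ell L^\delta$ of its center $\mu_Q$.

Stage $L$ can measure $c_\mu$ only if $|\mu|\le4L$, and it does so with probability $O(L^{b+3\delta-2})$. The total probability of measuring $c_\mu$ is therefore $O((1+|\mu|)^{b+3\delta-2})$. Moreover,

$$\int|\langle g_\lambda,U_\mu e\rangle|^2d\lambda=1,\qquad \sum_\mu|\langle g_\lambda,U_\mu e\rangle|^2=1 .$$

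Using the first identity for $|\mu|\le L$ and the second for $|\mu|>L$, we obtain $\mathrm E M(L)\lesssim L^{b+3\delta}$. By Markov's inequality and the Borel-Cantelli lemma, the system has growth $\beta$. In the same way, the actual number of measured coefficients with $|\mu|\le L$ is a.s. $O(L^\beta)$.

### 3.2. The Compressive Support Test

Fix $q$. For a square $Q$ of side $\ell$ at stage $L$, put

$$G_Q(\xi)=\frac1\ell\sum_\mu\sigma_q(\mu)\,w\Big(\frac{\mu-\mu_Q}{\ell}\Big)e^{-2\pi i\xi\cdot\mu}=\sum_\mu a_{Q,\xi}(\mu)\,\sigma(\mu).$$

The second expression arises by inserting $\sigma_q=\kappa_q*\sigma$. Its coefficients are known and satisfy $\|a_{Q,\xi}\|_2\lesssim1$. Since $w$ and $\kappa_q$ decay rapidly, their $\ell^1$ norm over $|\mu-\mu_Q|>\ell L^\delta$ is $O(1)$. Define

$$Y_Q(\xi)=\sum_{|\mu-\mu_Q|\le\ell L^\delta}a_{Q,\xi}(\mu)\,y(\mu).$$

This is observable if $Q$ is selected and $L^\delta\ge|v|$.

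Restrict $\xi$ to a grid of mesh $L^{-2}$. The function $|G_Q|$ has Lipschitz constant $O(\ell^2)$, so this changes its maximum by $O(1)$. There are polynomially many pairs $(Q,\xi)$ at stage $L$. Thus (4) and a union bound give, a.s. for all large $L$,

$$\max_{Q,\xi}|Y_Q(\xi)-G_Q(\xi)|\lesssim\log L. \tag{13}$$

We declare $q$ active if, for infinitely many $L$, some selected $Q$ and some grid point $\xi$ satisfy $|Y_Q(\xi)|>L^\delta$. By (13), an inactive square is a.s. not declared active.

Suppose that $q$ is active. Call $Q$ *heavy* if

$$\sum_{\mu\in Q}|\sigma_q(\mu)|^2>L^{4\delta}\ell^d .$$

By the second inequality in (8), a heavy square has $\|G_Q\|_\infty\gtrsim L^{2\delta}$. In view of (13), it is enough to show that a heavy square is selected at every large stage.

Apply the first inequality in (8) with center zero and $2^j\asymp L^{1-\delta}$. The tail of the window outside $[-L,L)^2$ contributes $O(1)$, so

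$$\sum_{\mu\in[-L,L)^2}|\sigma_q(\mu)|^2\gtrsim L^{2-d-2\delta}. \tag{14}$$

For large $L$, no $1\times1$ square is heavy. Start with the partition into the largest squares, and keep splitting heavy squares into four until none is left. Let $H$ be the total number of heavy squares of all sizes. The final partition has at most $16L^{2-b}+4H$ members, each with energy at most $L^{4\delta+bd/2}$. By (14) and (12),

$$16L^{2-b}+4H\gtrsim L^{2-d-bd/2-6\delta}\ge L^{2-b+\delta}.$$

Hence $\rho H\gtrsim L^\delta$. The probability that no heavy square is selected is at most $\exp(-cL^\delta)$, which is summable. The test is therefore a.s. correct.

### 3.3. Definition of the Compressive Estimator

We now have sets $F_j\supseteq\operatorname{supp}\hat\sigma$ with $|F_j|\lesssim2^{j(d-2)}$. In case (a) they come from the tests, and in case (b) from the given set $\mathcal S$ and (3).

At stage $L$, let $s_\mu$ indicate whether the $1\times1$ square $\{\mu\}$ was selected. With $2^j\asymp L^{1-\delta}$, define

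$$\tilde\sigma_L(\mu_0)=\frac1\rho\sum_{\mu\in[-L,L)^2}s_\mu K_j(\mu_0-\mu)\,y(\mu).$$

By (6), the bias decays faster than any power of $L$. Independence of the $s_\mu$ and (4) bound the variance by

$$C\rho^{-1}\|K_j\|_2^2\lesssim L^{2-b+(d-2)(1-\delta)}\le L^{d-b+2\delta}.$$

This is summable over dyadic $L$, so $\tilde\sigma_L(\mu_0)\to\sigma(\mu_0)$ a.s. The positive parts of Theorem 2 follow. ∎

### 3.4. Estimation from Finitely Many Measurements

**Corollary.** *In each positive case of Theorems 1 and 2, and for each $\lambda$, there is a sequence of estimators, each using finitely many measurements, that converges a.s. to $\overline W_R(\lambda)$ for every $R$ in the class.*

*Proof.* We use a minimax argument of the kind in [10, Theorem 3.2]. Let $\mathcal K_B$ be the subclass defined by $\|R\|\le B$, $\mathcal S_R\subseteq[-B,B]^2$, and $N_j(\mathcal S_R)\le Bn_j$ for all $j$. It is compact in the weak operator topology, because the covering bounds pass to Hausdorff limits of supports. On $\mathcal K_B$, the value $\overline W_R(\lambda)$ is the pairing of $R$ with a fixed trace-class operator, so it is continuous.

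Consider estimators that are bounded continuous functions of finitely many selection indicators and measured coefficients. Their mean square error is continuous in $R$ and convex in the estimator. For any prior on $\mathcal K_B$, the infimum of the Bayes risk is zero. Indeed, $\overline W_R(\lambda)$ is a.s. a function of the data, and these estimators are dense in $L^2$.

The priors form a compact convex set, so Fan's minimax theorem [14] allows us to interchange the infimum and the supremum over priors. This gives an estimator with mean square error at most $2^{-B}$ throughout $\mathcal K_B$. Let $B\to\infty$ and apply the Borel-Cantelli lemma. ∎

## 4. PERFORMANCE LIMITS

We construct a random covariance with thin support that the measurements cannot separate from white noise. For operators, $\|\cdot\|_r$ denotes the Schatten norm.

### 4.1. Definition of a Random Covariance

Fix a square $Q_0$ in the open first quadrant, as close to the origin as desired. Equip it with normalized Lebesgue measure, let $\mathcal H$ be its real $L^2$ space, and identify densities with measures. For a real measure $\eta$ on $Q_0$, define

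$$H(\eta)=\frac12\int(U_z+U_{-z})\,d\eta(z),\qquad A(\eta)=PH(\eta)P .$$

The operator $H(\eta)$ is self-adjoint, with norm at most the total variation of $\eta$. Its Weyl symbol is $W_\eta(\lambda)=\int\cos(2\pi[z,\lambda])\,d\eta(z)$.

For $\eta,\eta'\in\mathcal H$, we have $\operatorname{tr}(H(\eta)H(\eta'))=c_0\langle\eta,\eta'\rangle$ with $c_0=1/(2|Q_0|)$. Hence

$$\langle\mathcal G\eta,\eta'\rangle=\operatorname{tr}(A(\eta)A(\eta'))$$

defines an operator on $\mathcal H$ with $0\le\mathcal G\le c_0I$. Under full observation, $\mathcal G=c_0I$.

The next lemma, a form of the Berezin-Lieb inequality [15], is the only place where the measurement count enters.

**Lemma 3.** *There is a function $0\le p\le C$, depending on $P$ but not on $\eta$, such that*

$$\|A(\eta)\|_r^r\le C\int|W_\eta|^r\,p\,d\lambda,\qquad r=2,4. \tag{15}$$

*If $M(L)\le C_0L^\beta$ for all $L\ge1$, then $\int_{|\lambda|\le L}p\lesssim C_0L^\beta$ for all $L\ge1$.*

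*Proof.* Take a real even Schwartz function $\kappa$ whose Fourier transform equals $e^{\pi|z|^2/2}$ on a centered disc containing $Q_0$. Then $H(\eta)=\int a(\lambda)\,g_\lambda\otimes g_\lambda\,d\lambda$ with $a=W_\eta*\kappa$. For any orthonormal system $(u_i)$ in the range of $P$, the inequalities of Jensen and Bessel give

$$\sum_i|\langle H(\eta)u_i,u_i\rangle|^r\le\int|a(\lambda)|^r\,\|Pg_\lambda\|^2d\lambda .$$

The supremum of the left side over such systems is $\|A(\eta)\|_r^r$. Since $|a|^r\lesssim|W_\eta|^r*|\kappa|$, we may take $p=\|Pg_{\cdot}\|^2*|\kappa|$. Finally,

$$\int_{|\lambda|\le L}p\le\int|\kappa(u)|\,M(L+|u|)\,du\lesssim C_0L^\beta. \qquad∎$$

**The cascade.** We may assume that $n_0=1$ and $n_{j+1}/n_j\in\{1,4\}$. To see this, start a new sequence at one and multiply by four whenever the result does not exceed $n_{j+1}/n_0$. By induction, the new sequence stays within a factor of four of $n_j/n_0$.

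The root cell $Q_0$ is *alive*. If $n_{j+1}=4n_j$, all four dyadic children of every alive cell of level $j$ are alive. Otherwise each alive cell keeps one child, chosen uniformly and independently. There are exactly $n_j$ alive cells at level $j$.

Let $\eta_j$ be the uniform probability density on these cells, multiplied by one independent random sign common to all levels. The measures $\eta_j$ converge weakly to a limit $\eta_\infty$. For $0<\epsilon\le1/2$, set

$$R=I+\epsilon H(\eta_\infty). \tag{16}$$

Then $R\in\mathcal C(n)$ and $\frac12I\le R\le\frac32I$. Also $R\ne I$, because $\langle H(\eta_\infty)g,g\rangle=\int e^{-\pi|z|^2/2}d\eta_\infty\ne0$.

For a cell $Q$, let $\Pi_Q$ project onto the functions that are supported on $Q$, constant on its children, and of mean zero. At the root we omit the mean-zero condition. These projections are mutually orthogonal and have rank at most four.

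For a cell $Q$ of level $j\ge1$, put $\Delta_Q=(\eta_{j+1}-\eta_j)1_Q$, and put $\Delta_{Q_0}=\eta_1$. Then

$$\eta_J=\sum_{\substack{Q\text{ alive}\\ \text{level}<J}}\Delta_Q,\qquad \Delta_Q=\Pi_Q\Delta_Q,\qquad \|\Delta_Q\|\le\frac{2\cdot2^j}{n_j}. \tag{17}$$

Revealed one at a time in order of level, the $\Delta_Q$ are martingale differences.

**Size of the symbol.** Let $\theta_j(t,f)=\min(1,2^j/|t|)^2\min(1,2^j/|f|)^2$. Fourier transforming the indicators of the children shows that a unit vector $\psi$ in the range of $\Pi_Q$, with $Q$ of level $j$, satisfies

$$|W_\psi|^2\lesssim4^{-j}\theta_j. \tag{18}$$

By (17), (18) and Azuma's inequality, for each $r\ge2$ and uniformly in $J\le\infty$,

$$\mathrm E|W_{\eta_J}(\lambda)|^r\le C_rV(\lambda)^{r/2},\qquad V=\sum_j\frac{\theta_j}{n_j}. \tag{19}$$

Since $\int\theta_j\theta_k\lesssim4^{\min(j,k)}$, the calculation in (11) gives $\int V^2\lesssim\sum_j4^j/n_j^2$. If $n_j\asymp2^{jd}$ with $0<d<2$, then $V(\lambda)\lesssim(1+|\lambda|)^{-d}$.

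### 4.2. Converse for a Known Support

Let $\beta<d$ and $n_j\asymp2^{jd}$. Choose $r>2$ with $d-6/r>\beta$, and put $m(\lambda)=(1+|\lambda|)^{d-6/r}$. By (19),

$$\mathrm E\int|W_{\eta_\infty}|^r\,m^{r/2}\,d\lambda\lesssim\int(1+|\lambda|)^{-3}d\lambda<\infty .$$

Fix a realization $\eta_\infty$ for which the integral on the left is finite.

For every system of growth $\beta$, the function $p/m$ is bounded and integrable. Hölder's inequality gives $\int|W_{\eta_\infty}|^2p<\infty$, so $A(\eta_\infty)$ is Hilbert-Schmidt by (15). By the Feldman-Hájek theorem, the covariance (16) and $I$ produce equivalent measurement laws. Both have correlation support in

$$\mathcal S=\{0\}\cup\operatorname{supp}\eta_\infty\cup(-\operatorname{supp}\eta_\infty).$$

For a random system, condition on the system. This proves the converse in Theorem 2(b). ∎

### 4.3. Exponential Moments on the Cascade

Fix $J<\infty$ and consider only cells of level less than $J$. All constants below are independent of $J$.

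Given weights $\omega(Q)\ge0$, let $Z_Q$ be the total weight of the alive cells contained in $Q$, including $Q$ itself. Put $\Phi(Q)=\mathrm E\{Z_Q\mid Q\text{ alive}\}$.

**Lemma 4.** *Suppose that $\Phi(Q)\le\varphi_j$ for every cell of level $j$, and that $\sum_j\varphi_j\le\Lambda$. Then $\mathrm E\exp(Z_{Q_0}/(4\Lambda))\le2$.*

*Proof.* Put $s=1/(4\Lambda)$ and $k_j=\prod_{i>j}(1+2s\varphi_i)$, so that $k_j<2$. We show by induction from the last level that

$$x(Q)=\log\mathrm E\{e^{sZ_Q}\mid Q\text{ alive}\}\le sk_j\Phi(Q).$$

This is clear at the last level. If all children survive, their subtrees are independent. Then $x(Q)$ is $s\omega(Q)$ plus the sum of the children's values, and the claim follows.

If one child survives, note that each child $Q'$ has $x(Q')\le2s\varphi_{j+1}\le1/2$. Using $e^x\le1+x+x^2$,

$$x(Q)=s\omega(Q)+\log\Big(\tfrac14\sum_{Q'}e^{x(Q')}\Big)\le s\omega(Q)+(1+2s\varphi_{j+1})\,\tfrac14\sum_{Q'}x(Q')\le sk_j\Phi(Q).$$

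At the root this gives $x(Q_0)\le1/2$. ∎

For $Q$ of level $j$, let $\Pi_{Q,k}$ be the sum of the projections $\Pi_{Q'}$ over the level-$k$ cells $Q'\subseteq Q$. Define the positive operator

$$\mathcal B_Q=\frac{4^j}{n_j}\sum_{j\le k<J}\frac{\Pi_{Q,k}}{n_k}. \tag{20}$$

Given that $Q$ is alive, each such $Q'$ is alive with probability $4^{j-k}n_k/n_j$. Hence, for any positive operator $\mathcal T$ on $\mathcal H$,

$$\omega(Q)=\frac{4^j}{n_j^2}\operatorname{tr}(\Pi_Q\mathcal T)\quad\text{implies}\quad\Phi(Q)=\operatorname{tr}(\mathcal B_Q\mathcal T). \tag{21}$$

**Lemma 5.** *Suppose that $u\in\mathcal H$ satisfies $\langle\mathcal B_Qu,u\rangle\le\varphi_j$ for every cell of level $j$, where $\sum_j\varphi_j\le\Lambda$. Then $\mathrm E\,e^{s\langle u,\eta_J\rangle}\le\sqrt2$ whenever $32s^2\Lambda\le1$.*

*Proof.* Use (21) with $\mathcal T=u\otimes u$, and write $Z=Z_{Q_0}$. By (17), $|\langle u,\Delta_Q\rangle|^2\le4\omega(Q)$. Applying Hoeffding's lemma to each increment in turn gives

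$$\mathrm E\exp(2s\langle u,\eta_J\rangle-8s^2Z)\le1 .$$

By the Cauchy-Schwarz inequality, $\mathrm E e^{s\langle u,\eta_J\rangle}\le(\mathrm Ee^{8s^2Z})^{1/2}$. Now apply Lemma 4. ∎

### 4.4. A Bound for Arbitrary Measurements

We will apply Lemma 5 with $u=\mathcal G\eta_J'$, where $\eta_J'$ is an independent copy of the cascade. The next lemma supplies the hypothesis.

**Lemma 6.** *Assume one of the following.*

*(i) $P=I$ and $\sum_j4^j/n_j^2<\infty$.*

*(ii) $n_j\asymp2^{jd}$ with $0<d\le1$, and $M(L)\le C_0L^\beta$ for all $L\ge1$, where $d<\beta<\beta_*$.*

*Then there are a constant $C_1$ and a summable sequence $(\varphi_j)$ such that, with probability at least $1/2$,*

$$\|A(\eta_J)\|_4\le C_1,\qquad \langle\mathcal B_Q\mathcal G\eta_J,\mathcal G\eta_J\rangle\le\varphi_j\quad\text{for all }j\text{ and all }Q\text{ of level }j. \tag{22}$$

*They do not depend on $J$, and in case (ii) they depend on $P$ only through $C_0$.*

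*Proof.* By (15) and (19), $\mathrm E\|A(\eta_J)\|_4^4\lesssim\int V^2p$. This is finite in case (i), and in case (ii) because $\beta<\beta_*\le2d$. So the first condition holds with probability at least $3/4$ for large $C_1$.

**Case (i).** The second condition holds deterministically. A cell $Q$ of level $j$ contains at most $n_k/n_j$ alive cells of level $k$. By (17) and (20),

$$\langle\mathcal B_Q\eta_J,\eta_J\rangle\le4\,\frac{4^j}{n_j^2}\sum_{k\ge j}\frac{4^k}{n_k^2}.$$

The right side is summable in $j$, and $\mathcal G=c_0I$.

**Case (ii).** Let

$$\gamma=\frac{2d}{\beta}+d-2 .$$

This is positive precisely because $\beta<\beta_*$. We first show that, for $Q$ of level $j$,

$$\|\mathcal G^{1/2}\mathcal B_Q\mathcal G^{1/2}\|_2\lesssim2^{-\gamma j}. \tag{23}$$

Since $\beta<2$, summing over dyadic annuli gives $\int\theta_kp\lesssim2^{\beta k}$. By (15) and (18), each cell $Q'$ of level $k$ has $\operatorname{tr}(\Pi_{Q'}\mathcal G)\lesssim2^{(\beta-2)k}$. Thus

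$$\operatorname{tr}(\Pi_{Q,k}\mathcal G)\lesssim4^{-j}2^{\beta k}.$$

Split the sum (20) as $\mathcal B'+\mathcal B''$, according to whether $k\le2j/\beta$ or $k>2j/\beta$. For the first part, bound the Hilbert-Schmidt norm by the trace. Since $\beta>d$,

$$\|\mathcal G^{1/2}\mathcal B'\mathcal G^{1/2}\|_2\le\operatorname{tr}(\mathcal B'\mathcal G)\lesssim2^{-jd}\sum_{k\le2j/\beta}2^{(\beta-d)k}\lesssim2^{-\gamma j}.$$

For the second part, use $\mathcal G\le c_0I$ and the orthogonality of the projections. Since $\beta<2d$,

$$\|\mathcal G^{1/2}\mathcal B''\mathcal G^{1/2}\|_2^2\le c_0\operatorname{tr}\big((\mathcal B'')^2\mathcal G\big)\lesssim2^{(2-2d)j}\sum_{k>2j/\beta}2^{(\beta-2d)k}\lesssim2^{-2\gamma j}.$$

This proves (23).

Now fix $Q$ of level $j$, and use the weights (21) with $\mathcal T=\mathcal G\mathcal B_Q\mathcal G$. For $Q'$ of level $j'$, the Cauchy-Schwarz inequality and (23) give

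$$\Phi(Q')=\operatorname{tr}(\mathcal B_{Q'}\mathcal G\mathcal B_Q\mathcal G)\lesssim2^{-\gamma(j+j')}.$$

Lemma 4 applies with $\Lambda\lesssim2^{-\gamma j}$. Hence $\mathrm EZ_{Q_0}^r\le C_r2^{-\gamma jr}$ for every $r\ge1$.

By (17), the Hilbert-space-valued martingale $Y=\mathcal B_Q^{1/2}\mathcal G\eta_J$ has squared increments summing to at most $4Z_{Q_0}$. Burkholder's inequality [16] bounds $\mathrm E\|Y\|^{2r}$ by a constant depending only on $r$ times the $r$th moment of that sum. Therefore

$$\Pr\{\|Y\|^2>x2^{-\gamma j/2}\}\le C_r\,x^{-r}2^{-\gamma jr/2}.$$

Choose $r>4/\gamma$, and sum over the $4^j$ cells of level $j$ and over $j$. For large $x$, the total is at most $1/4$. Thus $\varphi_j=x2^{-\gamma j/2}$ works. ∎

### 4.5. Converses for an Unknown Support

Assume (i) or (ii) of Lemma 6, and put $\Lambda=\sum_j\varphi_j$. Choose $0<\epsilon\le1/2$ with $32\epsilon^4\Lambda\le1$. Call $\eta_J$ *good* if it satisfies (22).

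We may represent the measurements by their coordinates in an orthonormal basis of the range of $P$. Let $\mathbb P_0$ be their law for white noise. Let $\mathcal L_\eta$ be the likelihood ratio for the covariance $I+\epsilon A(\eta)$. For two realizations $\eta,\eta'$ of $\eta_J$, write $A=A(\eta)$ and $A'=A(\eta')$. Gaussian integration gives

$$\mathrm E_0\{\mathcal L_\eta\mathcal L_{\eta'}\}=\det(I-\epsilon^2AA')^{-1}=\exp\Big(\sum_{r\ge1}\frac{\epsilon^{2r}}r\operatorname{tr}\big((AA')^r\big)\Big). \tag{24}$$

This identity extends from finite dimensions because $A$ and $A'$ are Hilbert-Schmidt.

The first term in the exponent is $\epsilon^2\langle\mathcal G\eta',\eta\rangle$. Since $\|AA'\|\le1$, for $r\ge2$ we have

$$\big|\operatorname{tr}\big((AA')^r\big)\big|\le\|AA'\|_2^2\le\|A\|_4^2\|A'\|_4^2 .$$

If $\eta$ and $\eta'$ are both good, (24) is therefore at most $\exp(C_1^4+\epsilon^2\langle\mathcal G\eta',\eta\rangle)$. Fix a good $\eta'$, integrate this bound over all $\eta$, and apply Lemma 5 with $s=\epsilon^2$. Integrating over $\eta'$ then yields

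$$\mathrm E_0\Big\{\big(\mathrm E_\eta\{1_{\rm good}\,\mathcal L_\eta\}\big)^2\Big\}\le\sqrt2\,e^{C_1^4}=C_2^2 .$$

Let $\bar{\mathbb P}_J$ be the measurement law averaged over $\eta_J$. The cascades that are not good have probability at most $1/2$. By the Cauchy-Schwarz inequality, every event $\mathcal E$ satisfies

$$\bar{\mathbb P}_J(\mathcal E)\le\tfrac12+C_2\,\mathbb P_0(\mathcal E)^{1/2}. \tag{25}$$

As $J\to\infty$, $H(\eta_J)$ converges weakly to $H(\eta_\infty)$. The finite-dimensional Gaussian laws are nondegenerate, so they converge in total variation. Hence (25) holds for $J=\infty$ when $\mathcal E$ depends on finitely many coordinates. Approximation in the measure $\mathbb P_0+\bar{\mathbb P}_\infty$ extends it to all events.

Suppose that some procedure decides a.s. correctly whether $R=I$, for every $R$ in the class. Let $\mathcal E$ be the event that it decides $R\ne I$. Then $\mathbb P_0(\mathcal E)=0$. Every covariance (16) belongs to the class and differs from $I$, so $\bar{\mathbb P}_\infty(\mathcal E)=1$. This contradicts (25).

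Case (i) proves the necessity part of Theorem 1. For Theorem 2(a), increase $\beta$ if necessary so that $d<\beta<\beta_*$. If the system is random, choose $C_0$ such that $M(L)\le C_0L^\beta$ for all $L\ge1$ with positive probability. The same $\epsilon$ works throughout this event. Conditioning on the system and applying Fubini's theorem gives the same contradiction. ∎

## 5. CONCLUSION

For Gaussian processes with bounded covariance and compact correlation support, zero area is the criterion for exact WVS recovery when the support is known. When only its covering numbers are restricted, the criterion is the divergence of $\sum_j4^j/n_j^2$. Curves of finite length lie just inside this boundary. Below it, the realization can be compressed polynomially without TF sparsity, and not knowing a support of dimension $d$ raises the measurement exponent from $d$ to $2d/(2-d)$.

We have not treated unbounded supports or adaptive measurements. Theorem 2 also leaves open what happens exactly at the critical exponents, apart from the case of unknown support with $d=1$, which Theorem 1 settles.
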